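\documentclass[reprint,amsmath,amssymb,prl]{revtex4-2}
\usepackage{amsthm,mathrsfs,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb R}
\newcommand{\thv}{\bm{\theta}}
\newcommand{\uv}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\sv}{\bm{s}}
\newcommand{\zv}{\bm{z}}
\newcommand{\Fv}{\bm{F}}
\newcommand{\Gv}{\bm{G}}
\newcommand{\Jm}{\mathbf J}
\newcommand{\Km}{\mathbf K}
\newcommand{\Rm}{\mathbf R}
\newcommand{\Wb}{\overline W}

\begin{document}

\title{Descent and closure of neural-network training
from one weight-decay estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Wang, Li, Duan, and Wang base the coarse-graining of neural-network training
on three theorems, concerning descent of the learning operator, exact closure,
and stability under changes of width. We prove all three, under the original
hypotheses, from elementary calculus and compactness. The proofs of descent and
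closure known to us go through smooth local sections and the manifold structure
of fibers, and hence through the inverse function theorem. We replace that whole
apparatus by one estimate on the minimizers selected by a vanishing weight decay.
Applied to one squared loss, the estimate gives constancy on connected fibers.
Applied to another, it gives smoothness of the macroscopic law and a formula for
its derivative. No inverse map, chart, submanifold, or path in a fiber is
constructed. The third theorem follows from a one-step recursion and the chain
rule.
\end{abstract}

\maketitle

A macroscopic law for training is obtained by forgetting most of the parameters
of a network. When is the velocity of the retained variables a smooth function
of those variables alone? Can this be tested infinitesimally, and does the
resulting law survive as the width grows? Wang \emph{et al.}~\cite{Wang2026}
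answer these questions with three theorems. Here we ask how little is needed to
prove them.

The first two theorems belong to the theory of exact lumping of differential
equations, developed on manifolds by Horstmeyer and Atay~\cite{Horstmeyer2016}.
The closure criterion also appears in recent work of
Magnot~\cite[Theorem~4.1]{Magnot2026}. The simplest argument we know is the
textbook one~\cite[Chaps.~4 and 5]{Lee2013}, which
Refs.~\cite{Wang2026,Magnot2026} follow. The inverse function theorem puts a
submersion into normal form. The normal form provides smooth local sections,
which make the descended map smooth. It also shows that the fibers are
submanifolds and identifies their tangent spaces, so that one can join two
points of a connected fiber by a piecewise smooth path and integrate along it.
Once these results are quoted the argument is brief, because they contain all
of its analysis. They also deliver more than is needed: they construct smooth
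parameter-valued maps, whereas only a function of the macrostate has to be
smooth.

In this letter, we do without those results. The argument has three steps:
(i) \emph{weight decay}---a penalized minimizer has no component invisible to
the outputs, so its size is controlled by its outputs;
(ii) \emph{descent}---this estimate, applied to two squared losses, proves the
descent and closure theorems together;
(iii) \emph{stability}---a recursion for the running error proves the width
estimate.

Several ingredients are borrowed. Penalties replace the implicit function
theorem in proofs of the Lagrange multiplier
rule~\cite{McShane1973,Brezhneva2012}. Discarding an invisible component to
lower a norm penalty is the idea of the representer
theorem~\cite{Scholkopf2001}. Solving an equation by minimizing its squared
residual, and gaining smoothness from a formula for the derivative, are familiar
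from proofs of the inverse function theorem~\cite{Spivak1965,Lee2013}. The bound
on solutions in Eq.~(\ref{eq:lift}) below is a pointwise form of the
Lyusternik--Graves estimate~\cite{Graves1950}. Our contribution is
Lemma~\ref{lem:decay} and the observation that it alone replaces both the
sections and the geometry of the fibers. No result from these references is
assumed.

\emph{The learning operator and weight decay.---}
Let $\Theta\subset\RR^P$ and $\mathcal U\subset\RR^N$ be open, and let
$h:\Theta\to\mathcal U$ send the parameters $\thv$ to the $N$ observed outputs
$\uv$. Write $\Jm_{\thv}=Dh(\thv)$. Training with a loss $\ell$ and a smooth
symmetric positive-semidefinite mobility $\mathbf M_{\thv}$ means
$\dot\thv=-\mathbf M_{\thv}\nabla(\ell\circ h)$. The outputs then obey
\begin{equation}
 \dot\uv=-\Km_{\thv}\nabla\ell(\uv),\qquad
 \Km_{\thv}=\Jm_{\thv}\mathbf M_{\thv}\Jm_{\thv}^{\mathsf T},
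\end{equation}
where $\Km_{\thv}$ is the \emph{learning operator} of Ref.~\cite{Wang2026}.
Throughout, smooth means $C^\infty$, a \emph{fiber} is a set $h^{-1}(\uv)$, and
$h$ is a \emph{submersion} if every $\Jm_{\thv}$ has rank $N$. The theorems are
those of Ref.~\cite{Wang2026} and keep their numbers.

\begin{theorem}[Learning operator descent]\label{thm:descent}
Assume that $h:\Theta\to\mathcal U$ is a smooth surjective submersion, and let
$\thv\mapsto\Km_{\thv}$ be any smooth map into the space
$\operatorname{Sym}_N$ of symmetric matrices. These conditions are equivalent:
\emph{(i)} $\Km=\overline{\Km}\circ h$ for a unique smooth
$\overline{\Km}:\mathcal U\to\operatorname{Sym}_N$;
\emph{(ii)} $\Km$ is constant on each fiber.
When all fibers are connected, a third equivalent condition is
\emph{(iii)} $D\Km_{\thv}[\vv]=0$ for all $\thv$ and all
$\vv\in\ker\Jm_{\thv}$.
When $\mathscr F$ is a family of smooth losses whose gradients span $\RR^N$ at
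each point of $\mathcal U$, conditions \emph{(i)} and \emph{(ii)} are also
equivalent to
\emph{(iv)} for each $\ell\in\mathscr F$, the velocity
$-\Km_{\thv}\nabla\ell(h(\thv))$ is constant on each fiber.
\end{theorem}

Call a smooth map $W$ from $\Theta$ to a finite-dimensional Euclidean space
\emph{blind} if it does not respond to perturbations invisible to the outputs:
\begin{equation}
 DW(\thv)\vv=0\qquad(\thv\in\Theta,\ \vv\in\ker\Jm_{\thv}).
 \label{eq:blind}
\end{equation}
The map $h$ is blind. By the chain rule, so is every smooth function of blind
maps. The following estimate is the key step.

\begin{lemma}[Weight decay]\label{lem:decay}
Let $h$ be a smooth submersion with $0\in\Theta$ and $h(0)=0$. There are a
closed ball $B\subset\Theta$ of positive radius, centered at $0$, and a constant
$C$ such that every blind function $g:\Theta\to\RR$ attains its minimum over $B$
at some point $\thv$ with
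\begin{equation}
 \|\thv\|\le C\|h(\thv)\|.
 \label{eq:decay}
\end{equation}
\end{lemma}

Equation~(\ref{eq:decay}) is used twice. If the selected minimizer lies in the
fiber of the origin, it must be the origin. If it has small outputs, it must be
interior to $B$ and hence a critical point. These two observations yield descent
for an arbitrary map.

\begin{lemma}[Descent]\label{lem:descent}
Let $h:\Theta\to\mathcal U$ be a smooth surjective submersion and $W$ a smooth
map from $\Theta$ to a finite-dimensional Euclidean space.
\emph{(a)} If $W$ is blind, it is constant on each connected fiber.
\emph{(b)} If $W$ is constant on each fiber, the unique map $\Wb$ on
$\mathcal U$ with $W=\Wb\circ h$ is smooth.
\end{lemma}

Both lemmas and Theorem~\ref{thm:descent} are proved in the Appendix. As an
illustration, take the two-weight network $u=aw$, with $a,w>0$, of
Ref.~\cite{Wang2026}. Its invisible direction is $\vv=(a,-w)$. For unit
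mobility, $K=a^2+w^2$ has $DK[\vv]=2(a^2-w^2)$, so it is not blind and does not
descend. For the mobility $\operatorname{diag}(a^2,w^2)$, the operator is blind
and descends to $2u^2$.

\emph{Closure of a macrostate.---}
Now let $\dot\thv=\Fv(\thv)$ be any smooth training law on $\Theta$. Let
$\Pi=(\phi_1,\ldots,\phi_r)^{\mathsf T}$ be a candidate macrostate with values
in an open set $Z\subset\RR^r$, and write
$\mathcal D_{\Fv}\phi_i=(D\phi_i)\Fv$.

\begin{theorem}[Exact closure]\label{thm:closure}
For a smooth surjective submersion $\Pi:\Theta\to Z$, these conditions are
equivalent:
\emph{(i)} $(D\Pi)\Fv=\Gv\circ\Pi$ for a unique smooth $\Gv:Z\to\RR^r$;
\emph{(ii)} $(D\Pi)\Fv$ is constant on each fiber of $\Pi$;
\emph{(iii)} each $\mathcal D_{\Fv}\phi_i$ equals $G_i\circ\Pi$ for some smooth
$G_i:Z\to\RR$.
\end{theorem}

This is again Lemma~\ref{lem:descent}(b), as the Appendix records. Under these
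conditions the chain rule shows that $\zv=\Pi(\thv)$ solves $\dot\zv=\Gv(\zv)$
along every training trajectory.

The ReLU example of Ref.~\cite{Wang2026} can be checked directly, most quickly
in matrix form. (Training with a fixed activation pattern was analyzed earlier
by Holzm\"uller and Steinwart~\cite{Holzmuller2022}.) Put
$\bm\xi_j=(x_j,1)^{\mathsf T}$ and $\bm c_i=(w_i,b_i)^{\mathsf T}$. The outputs
are $u_j=m^{-1}\sum_{i=1}^m a_i(\bm c_i\cdot\bm\xi_j)_+$, the loss is
$\frac12\sum_j(u_j-y_j)^2$, and the mobility is $m\mathbf I$. While no
preactivation vanishes, group the neurons into sets $I_\alpha$ with common gates
$s_{\alpha j}\in\{0,1\}$. With
$\bm p_\alpha=\sum_j(y_j-u_j)s_{\alpha j}\bm\xi_j$, each $i\in I_\alpha$ obeys
$\dot a_i=\bm p_\alpha\cdot\bm c_i$ and $\dot{\bm c}_i=a_i\bm p_\alpha$. Set
\begin{equation}
 \bm\mu_\alpha=\frac1m\sum_{i\in I_\alpha}a_i\bm c_i,\quad
 \mathbf H_\alpha=\frac1m\sum_{i\in I_\alpha}
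 (a_i^2\mathbf I+\bm c_i\bm c_i^{\mathsf T}).
\end{equation}
The product rule gives
\begin{equation}
\begin{aligned}
 \dot{\bm\mu}_\alpha&=\mathbf H_\alpha\bm p_\alpha,\\
 \dot{\mathbf H}_\alpha&=2(\bm p_\alpha\cdot\bm\mu_\alpha)\mathbf I
 +\bm p_\alpha\bm\mu_\alpha^{\mathsf T}
 +\bm\mu_\alpha\bm p_\alpha^{\mathsf T}.
\end{aligned}
\label{eq:moments}
\end{equation}
The system is closed because
$u_j=\sum_\alpha s_{\alpha j}\,\bm\mu_\alpha\cdot\bm\xi_j$. The two entries of
$\bm\mu_\alpha$ and the three of the symmetric matrix $\mathbf H_\alpha$ are the
five moments of Ref.~\cite{Wang2026}.

\emph{Coarse-graining across widths.---}
The last theorem compares closed laws at different widths $m$ and limits how
small a macrostate can be.

\begin{theorem}[Dynamical coarse-graining and observational rank]
\label{thm:scale}
\emph{(a)} Fix $r\ge1$ and let $P_m\to\infty$. Assume that smooth maps
$\Pi_m:\Theta_m\subset\RR^{P_m}\to Z\subset\RR^r$ give exact reduced laws with
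vector fields $\Gv_m:Z\to\RR^r$, and let $\Gv:Z\to\RR^r$. Let $\zv_m$ and $\zv$
solve $\dot\zv_m=\Gv_m(\zv_m)$ and $\dot\zv=\Gv(\zv)$ on $[0,T]$. Assume that
all these solutions stay in one set $\mathcal C\subset Z$ on which every $\Gv_m$
is $L$-Lipschitz. If $\delta_m=\|\zv_m(0)-\zv(0)\|$ and
$\epsilon_m=\sup_{\mathcal C}\|\Gv_m-\Gv\|$ tend to zero, then
\begin{equation}
 \sup_{[0,T]}\|\zv_m-\zv\|\le e^{LT}(\delta_m+T\epsilon_m)\to0,
 \label{eq:scale}
\end{equation}
while $r/P_m\to0$.
\emph{(b)} Let a smooth observation $\mathcal O_m:\Theta_m\to\RR^{d_m}$ factor
on the open set $\Theta_m$ as $\mathcal R_m\circ\widehat\Pi_m$, where
$\widehat\Pi_m:\Theta_m\to\widehat Z_m\subset\RR^{r_m}$ and
$\mathcal R_m:\widehat Z_m\to\RR^{d_m}$ are smooth. Then
$\operatorname{rank}D\mathcal O_m\le r_m$ throughout $\Theta_m$.
\end{theorem}

There is less to simplify here. Reference~\cite{Wang2026} derives (a) from two
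integral equations and Gr\"onwall's inequality. The Appendix uses instead the
recursion familiar from the stability of the implicit Euler method, which works
in any norm. The estimate itself is classical~\cite{Hubbard1991}. Part (b) is a
single use of the chain rule, and we keep the argument of Ref.~\cite{Wang2026}.
For the ReLU example with a common list of patterns, Eq.~(\ref{eq:moments}) does
not involve $m$, so one may take $\epsilon_m=0$.

\emph{Conclusions.---}
Descent of the learning operator and exact closure both follow from the fact
that weight decay removes invisible components. The proof has to lift nearby
outputs to nearby parameters, but it never needs the lift to be unique,
continuous, or differentiable. It uses no property of a fiber other than
connectedness. This removes the inverse function theorem, the normal form of a
submersion, the regular level set theorem, and the construction of paths. The
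three theorems then rest on linear algebra, the basic rules of differentiation,
the mean value inequality, and compactness of a closed ball.

\appendix
\section{Appendix: Proofs of the lemmas and theorems}

For a smooth submersion $h$, set
\begin{equation}
 \Rm_{\thv}=\Jm_{\thv}^{\mathsf T}
 (\Jm_{\thv}\Jm_{\thv}^{\mathsf T})^{-1}.
\end{equation}
This matrix is smooth in $\thv$ by Cramer's rule, and
$\mathbf I-\Rm_{\thv}\Jm_{\thv}$ is the orthogonal projection onto
$\ker\Jm_{\thv}$.

\subsection{Proof of Lemma 1}
\begin{proof}
Both $\Jm_{\thv}\thv$ and $h(\thv)$ equal $\Jm_0\thv+o(\|\thv\|)$. We can
therefore choose $B$ so small that
\begin{equation}
 \|\Rm_{\thv}(\Jm_{\thv}\thv-h(\thv))\|\le\tfrac12\|\thv\|
 \qquad(\thv\in B).
 \label{eq:ball}
\end{equation}
Put $C=2\max_B\|\Rm_{\thv}\|$, using the operator norm.

Given a blind $g$ and $\eta>0$, let $\thv$ minimize $g+\eta\|\cdot\|^2$ over
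$B$, and let $\vv=\thv-\Rm_{\thv}\Jm_{\thv}\thv$ be its orthogonal projection
onto $\ker\Jm_{\thv}$. For $0<t<1$,
\begin{equation}
 \|\thv-t\vv\|^2=\|\thv\|^2-t(2-t)\|\vv\|^2,
\end{equation}
so $\thv-t\vv\in B$, even if $\thv$ is on the boundary. Since $g$ is blind, this
move changes the penalized function by $-2\eta t\|\vv\|^2+o(t)$. Minimality
forces $\vv=0$. By Eq.~(\ref{eq:ball}),
\begin{equation}
 \|\thv\|=\|\Rm_{\thv}\Jm_{\thv}\thv\|
 \le\tfrac12C\|h(\thv)\|+\tfrac12\|\thv\|,
\end{equation}
which is Eq.~(\ref{eq:decay}). As $\eta\to0$, these minimizers have a limit
point in $B$. By continuity it minimizes $g$ over $B$ and still satisfies
Eq.~(\ref{eq:decay}).
\end{proof}

\subsection{Proof of Lemma 2}
\begin{proof}
Fix any point of $\Theta$. Translate the parameters and outputs so that this
point is $0$ and $h(0)=0$, and take $B$ and $C$ from Lemma~\ref{lem:decay}.

(a) Let $\thv'\in B$ with $h(\thv')=0$. The blind function
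\begin{equation}
 g=\|h\|^2+\|W-W(\thv')\|^2
\end{equation}
has minimum zero over $B$. The minimizer given by Lemma~\ref{lem:decay} thus has
$h(\thv)=0$, and so $\thv=0$ by Eq.~(\ref{eq:decay}). Hence $g(0)=0$, that is,
$W(\thv')=W(0)$. As the base point was arbitrary, $W$ is locally constant on
every fiber, and therefore constant on every connected fiber.

(b) The map $\Wb$ exists and is unique because $h$ is onto and $W$ is constant
on fibers. For $\uv\in\RR^N$, let $\sv=\sv(\uv)$ be a minimizer given by
Lemma~\ref{lem:decay} for the blind function $g=\|h-\uv\|^2$. From
$g(\sv)\le g(0)$ we get $\|h(\sv)\|\le2\|\uv\|$, and so $\|\sv\|\le2C\|\uv\|$.
For small $\uv$, the point $\sv$ is then interior to $B$, whence
$\Jm_{\sv}^{\mathsf T}(h(\sv)-\uv)=0$. Since $\Jm_{\sv}^{\mathsf T}$ is
injective,
\begin{equation}
 h(\sv)=\uv,\qquad\|\sv\|\le2C\|\uv\|.
 \label{eq:lift}
\end{equation}
Expanding $W(\sv)=\Wb(\uv)$ and $h(\sv)=\uv$ about $0$ gives
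\begin{align}
 \Wb(\uv)-\Wb(0)&=DW(0)\sv+o(\|\uv\|),\label{eq:expW}\\
 \uv&=\Jm_0\sv+o(\|\uv\|).\label{eq:exph}
\end{align}
In particular, $\Wb(\uv)-\Wb(0)=O(\|\uv\|)$. For $\vv\in\ker\Jm_0$, apply this
to $\uv=h(t\vv)=o(t)$. It yields $W(t\vv)-W(0)=o(t)$, so $DW(0)\vv=0$. Thus
$DW(0)=DW(0)\Rm_0\Jm_0$, and Eqs.~(\ref{eq:expW}) and (\ref{eq:exph}) combine to
\begin{equation}
 \Wb(\uv)-\Wb(0)=DW(0)\Rm_0\uv+o(\|\uv\|).
\end{equation}
The base point was arbitrary, so $\Wb$ is differentiable on $\mathcal U$, with
\begin{equation}
 D\Wb(h(\thv))=DW(\thv)\Rm_{\thv}\qquad(\thv\in\Theta).
 \label{eq:derivative}
\end{equation}
The right side is smooth in $\thv$, and the left side is constant on fibers.
Hence $(DW)\Rm$ satisfies the same hypotheses as $W$, and its descended map is
$D\Wb$. What we have just proved makes $D\Wb$ differentiable in turn. By
induction $\Wb$ has derivatives of all orders, so it is smooth.
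\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
Condition (i) implies (ii) at once, and (iii) by the chain rule. With $W=\Km$,
Lemma~\ref{lem:descent}(b) gives (ii)$\Rightarrow$(i), and
Lemma~\ref{lem:descent}(a) gives (iii)$\Rightarrow$(ii) when the fibers are
connected. Condition (iv) says that, whenever $h(\thv_1)=h(\thv_2)=\uv$, the
matrix $\Km_{\thv_1}-\Km_{\thv_2}$ annihilates every $\nabla\ell(\uv)$ with
$\ell\in\mathscr F$. These vectors span $\RR^N$, so (iv) is equivalent to (ii).
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
Condition (iii) is (i) written in components, uniqueness being automatic because
$\Pi$ is onto. Clearly (i) implies (ii). The converse is
Lemma~\ref{lem:descent}(b) with $h=\Pi$ and $W=(D\Pi)\Fv$.
\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof}
(a) Let $\bm e=\zv_m-\zv$. Adding and subtracting $\Gv_m(\zv)$ gives
$\|\dot{\bm e}\|\le L\|\bm e\|+\epsilon_m$. Take an integer $n>LT$, and put
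$\tau=T/n$ and $E_k=\max_{[0,k\tau]}\|\bm e\|$. The mean value inequality on
$[(k-1)\tau,k\tau]$ gives
\begin{equation}
 E_k\le E_{k-1}+\tau(LE_k+\epsilon_m),
\end{equation}
that is, $E_k\le(E_{k-1}+\tau\epsilon_m)/(1-L\tau)$. Since $E_0=\delta_m$, we
obtain $E_n\le(1-LT/n)^{-n}(\delta_m+T\epsilon_m)$. Here $E_n$ is the supremum
in Eq.~(\ref{eq:scale}), and letting $n\to\infty$ proves the bound. Both limits
in $m$ follow directly from the hypotheses.

(b) The linear map $D\mathcal O_m=D\mathcal R_m\,D\widehat\Pi_m$ factors through
$\RR^{r_m}$, so its rank is at most $r_m$.
\end{proof}

\end{document}
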